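# The Complexity of Payment Schemes for Games of Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payment scheme fines or rewards the players of a game on the basis of a noisy signal, so as to make a prescribed pure strategy profile rational. Schwartzbach proved that finding an optimal scheme is P-complete for games of perfect information, and conjectured that it is PPAD-hard for games of imperfect information. We determine the complexity for finite games of perfect recall.

When deviations are judged by expected utility, the problem remains P-complete against single deviators. Against coalitions of size $t\ge2$ that cannot communicate during play, it is $\mathsf{FP}^{\mathsf{NP}}$-complete, already with two players, two actions and two signals. The conjecture is therefore true for $t\ge 2$ and, unless $\mathsf{PPAD}\subseteq\mathsf{FP}$, false for $t=1$. When deviations are judged leaf by leaf, the problem is P-complete for every $t$.

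We also classify two stronger guarantees against single deviators. Deciding whether payments can make the profile a sequential equilibrium is $\exists\mathbb R$-complete, already for two players. Deciding whether they can make it an equilibrium and exclude all other equilibrium outcomes is $\exists\forall\mathbb R$-complete, already for three players.

## 1 Introduction

A protocol tells its participants what to do, but a rational participant complies only if compliance pays. A buyer who has received an item may prefer to keep the money, and a party to a joint computation may prefer to learn the inputs of the others. A common remedy is to collect deposits and confiscate them on evidence of misbehavior. Such evidence is rarely conclusive, so the deposits must be chosen with its unreliability in mind.

Schwartzbach [Sch22] gave a general model of this task. Each leaf of a game tree emits a random symbol, and a *payment scheme* charges each player an amount that depends only on that symbol. The scheme is secure if every coalition of at most $t$ players loses at least $\delta$ per member by deviating from an intended profile. The main theorem of [Sch22] is that finding a cheapest secure scheme is P-complete for games of perfect information.

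Protocols, however, usually involve private inputs and simultaneous messages. For such games, [Sch22] conjectures that the problem is PPAD-hard, on the grounds that equilibria are hard to compute. That argument is not conclusive, because the designer is handed the profile and does not have to find it. This leaves the following question.

> *How hard is it to find optimal payments when the players, and not only the mechanism, have limited information?*

### 1.1 Related Work

**Mechanism Design.** Finding the cheapest signal-dependent payment that induces a given action goes back to Grossman and Hart [GH83]. Monderer and Tennenholtz [MT04] study payments that depend on fully observed actions. Wu et al. [WMC+24] and McMahan et al. [MWC+25] give efficient methods for installing a given equilibrium when payoffs can be edited directly. Gutierrez et al. [GNPW19] prove completeness results, including for $\mathsf{FP}^{\mathsf{NP}}$, for subsidies in concurrent games, where the target is a temporal-logic property and no profile is given. The closest work to ours is [Sch22], and we know of no earlier progress on its conjecture.

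**Teams and Coalitions.** Resilience to coalitions in the sense used here is due to Abraham et al. [ADGH06]. Finding an optimal joint strategy for a team with private information is NP-hard [KM92, CH01], and our lower bound for coalitions builds on this phenomenon. Carminati et al. [CZC+26] prove $\Delta_2^{\mathsf P}$-completeness for a different problem, solving zero-sum games between teams. Our linear program combines the sequence form [vS96] with the A-loss recall of Kaneko and Kline [KK95]. Our use of Helly's theorem follows work on the core [MPS07].

**Theory of the Reals.** Hansen [Han19] proved that, with three or more players, it is $\exists\mathbb R$-complete to check whether a profile is part of a sequential equilibrium. Our $\exists\mathbb R$-hardness has a different source, since it holds on two-player games where checking is easy. Berthelsen and Hansen [BH19] prove $\exists\mathbb R$-completeness of many questions about three-player equilibria, including the existence of a second one. From these two papers we borrow the device of one player who tests bilinear constraints on the mixed strategies of two others, together with an action for opting out.

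### 1.2 Our Contributions

Throughout, games are finite, explicitly given and of perfect recall, and the intended profile is pure. Members of a coalition agree on their strategies in advance, and each acts on their own information. Unless stated otherwise, deviations are judged by expected utility.

**Theorem 1 (Informal).** *Finding an optimal payment scheme is P-complete for $t=1$. For every fixed $t\ge2$ it is $\mathsf{FP}^{\mathsf{NP}}$-complete, and in particular PPAD-hard, but it remains P-complete if the moves of nature are public.*

The tractable cases strictly contain those of [Sch22]. Hardness needs both a coalition and a hidden move of nature, and it appears as soon as both are present. The security definition of [Sch22] can also be read leaf by leaf (see Section 3.1). We show that under this reading the problem is P-complete for every $t$.

Our second result identifies the source of the difficulty on every family of game trees.

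**Theorem 2 (Informal).** *On any family of game trees with intended profiles, and with arbitrary utilities and signals, finding an optimal payment scheme is polynomial-time equivalent to checking whether a game is secure without payments.*

Under perfect information, security makes honesty rational at every decision, and for $\delta>0$ it excludes all other subgame perfect equilibria. Both consequences can fail under imperfect information. We determine the cost of restoring each of them for $t=1$.

**Theorem 3 (Informal).** *Deciding whether some payment scheme makes the intended profile a sequential equilibrium with margin $\delta$ is $\exists\mathbb R$-complete, even for two players and no moves of nature.*

**Theorem 4 (Informal).** *Deciding whether some secure payment scheme makes the intended outcome the only subgame perfect outcome is $\exists\forall\mathbb R$-complete, even for three players who move once and simultaneously.*

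Section 2 collects notation and the results we cite, and Section 3 describes the model. Theorems 1 and 2 are proved in Section 4, Theorem 3 in Section 5, and Theorem 4 in Section 6.

## 2 Preliminaries and notation

Matrices are set in boldface. All numbers in an instance are rationals written in binary.

### 2.1 Game Theory

A game consists of a finite tree $T$ with $m$ leaves, players $P_1,\dots,P_n$, and a utility matrix $\mathbf U=(u_{i\ell})\in\mathbb Q^{n\times m}$. Each inner node belongs to a player or to nature, who moves with given positive probabilities. The nodes of each player are partitioned into information sets.

We assume *perfect recall*: the paths to any two nodes of an information set contain the same sequence of information sets and actions of its owner. In particular, no path meets an information set twice. A *subgame* is the full subtree below a node, provided that it contains every information set that it meets.

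A pure profile $s^*$ is given. The moves it prescribes are *honest*, and all other moves of players are *dishonest*. A *frame* is a game without its utilities, together with $s^*$.

### 2.2 Complexity

We call a search problem P-complete if it is solvable in polynomial time and its decision version is P-hard under logspace reductions. We call it $\mathsf{FP}^{\mathsf{NP}}$-complete if it is solvable in polynomial time with an NP oracle, and every function in $\mathsf{FP}^{\mathsf{NP}}$ can be computed in polynomial time with one call to it.

The classes $\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to deciding real sentences with the indicated quantifier blocks. We have $\mathsf{NP}\subseteq\exists\mathbb R\subseteq\exists\forall\mathbb R$. We use the following known results.

**Fact 1** [GHR95]. Deciding whether a system $\mathbf Ax\le b$ with integer coefficients has a real solution is P-complete.

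**Fact 2** [Kre88]. Read the output of a Boolean circuit as a binary integer. Computing the maximum output of a given circuit is $\mathsf{FP}^{\mathsf{NP}}$-complete.

**Fact 3** [GLS88, Theorems 6.3.2 and 6.4.9]. Let $Q\subseteq\mathbb R^d$ be a polyhedron defined by inequalities of at most $b$ bits each. A *separation oracle*, given $y$, either confirms $y\in Q$ or returns $w$ with $w\cdot y>w\cdot z$ for all $z\in Q$. The following tasks take time polynomial in $d$, $b$ and the size of the other inputs.

- (a) Given a membership oracle and a rational interior point of $Q$, implement a separation oracle.
- (b) Given a separation oracle, minimize a linear function over $Q$ exactly, or report that the problem is infeasible or unbounded.

**Fact 4** [AAM22]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_j=1$, $x_j+x_k=x_l$ and $x_jx_k=1$ has a solution in $[\frac12,2]^d$.

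**Fact 5** [SŠ24, Corollary 1.3]. It is $\exists\forall\mathbb R$-complete to decide sentences
$$\exists x\in[-1,1]^d\ \ \forall y\in[-1,1]^{d'}:\ \varphi(x,y),$$
where $\varphi$ is built with $\wedge,\vee$ from strict inequalities $\tau>0$, and each term $\tau$ is built from the variables and $0,1$ with $+,-,\times$.

## 3 Payment Schemes

We recall the model of [Sch22]. An *information structure* consists of an alphabet $\Sigma$ and a matrix $\mathbf\Phi=(\phi_{k\ell})$ whose column $\ell$ is the distribution of the symbol emitted at leaf $\ell$. A *payment scheme* is a real matrix $\mathbf\Lambda=(\lambda_{ik})$, where $P_i$ pays $\lambda_{ik}$ on symbol $k$. The resulting utilities are
$$\mathbf E=(e_{i\ell})=\mathbf U-\mathbf\Lambda\mathbf\Phi .$$
The scheme is *self-contained* if $\sum_i\lambda_{ik}\ge0$ for every $k$. Adding a constant to a row of $\mathbf\Lambda$ or $\mathbf E$ affects no incentives.

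### 3.1 Game-Theoretic Security

Let $e_i(h)$ be the expected utility of $P_i$ when $s^*$ is played from the node $h$. For a leaf $\ell$ below $h$, let $\chi_h(\ell)$ be $1$ if the path from $h$ to $\ell$ contains a dishonest move, and $0$ otherwise.

**Definition 1.** The matrix $\mathbf E$ is *$(\delta,t)$-secure* if, for every subgame root $h$, every coalition $C$ with $|C|\le t$, every $i\in C$ and every pure joint strategy $s_C$,
$$\mathbb E\big[e_{i\ell}+\delta\,\chi_h(\ell)\big]\le e_i(h),\tag{1}$$
where $\ell$ is the leaf reached by playing $(s_C,s^*_{-C})$ from $h$.

By linearity, (1) then holds for randomized deviations too. For $\delta=0$, this is exactly the $t$-robust subgame perfect equilibrium of [Sch22]. Without moves of nature, it is the $\delta$-strong $t$-robust security of [Sch22] for every $\delta$.

When nature moves, the wording in [Sch22] admits a second reading. Call $\mathbf E$ *leafwise secure* if $e_{i\ell}+\delta\le e_i(h)$ for all $h,C,i,s_C$ as above and every leaf $\ell$ with $\chi_h(\ell)=1$ that is reached with positive probability.

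We treat both readings, but regard Definition 1 as the main one. In the secure computation example of [Sch22], undetected cheating is profitable and emits the same symbol as honest play. No scheme is leafwise secure there, and the analysis in [Sch22] takes expectations over the moves of nature.

### 3.2 Programming Utilities

All but one of our reductions use the following lemma. The idea of storing coefficients in emission probabilities is from [Sch22]. Centering them at the uniform distribution allows coefficients of either sign.

**Lemma 1.** *Fix a player $P_i$, and for each leaf $\ell$ an affine function $f_\ell(x)=b_\ell+\sum_{k=1}^da_{\ell k}x_k$ with integers $a_{\ell k}$. Set $u_{i\ell}=b_\ell$. One can compute in logspace an information structure, and a linear map $\mathbf\Lambda\mapsto x$ with rational coefficients, such that:*

1. *under every scheme, $e_{i\ell}=f_\ell(x)$ up to an additive constant independent of $\ell$;*
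2. *every $x\in\mathbb R^d$ arises from a self-contained scheme in which the other players pay nothing;*
3. *all leaves with constant $f_\ell$ emit the same distribution.*

*Proof.* Let $\Sigma=\{0,\dots,d\}$ and $K=(d+1)(1+\sum_{\ell,k}|a_{\ell k}|)$. Put
$$\phi_{k\ell}=\frac1{d+1}-\frac{a_{\ell k}}K\quad(k\ge1),\qquad \phi_{0\ell}=\frac1{d+1}+\sum_{k=1}^d\frac{a_{\ell k}}K .$$
Each column is a distribution, and it is uniform when $f_\ell$ is constant. With $x_k=(\lambda_{ik}-\lambda_{i0})/K$ we get
$$e_{i\ell}=f_\ell(x)-\frac1{d+1}\sum_{k=0}^d\lambda_{ik}.$$
Given $x$, take $\lambda_{ik}=\lambda_{i0}+Kx_k$ with $\lambda_{i0}$ large enough that the row is nonnegative. ∎

When we *program* the utility of a player, we apply this lemma and drop the additive constant.

## 4 Computational Complexity

From now on, fix an integer $t\ge1$ and a rational $\delta\ge0$. We study the following problem from [Sch22].

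> $\mathsf{PaymentScheme}^\delta_t$
>
> **Instance:** A game, a pure profile $s^*$, an information structure, and costs $c_{ik}\in\mathbb Q\cup\{\infty\}$.
>
> **Output:** A self-contained $\mathbf\Lambda$ that minimizes $\sum c_{ik}\lambda_{ik}$ subject to $\mathbf U-\mathbf\Lambda\mathbf\Phi$ being $(\delta,t)$-secure, or a report that the problem is infeasible or unbounded.

An infinite cost forces the corresponding payment to be zero and is left out of the sum. None of our lower bounds uses infinite costs. The *decision version* asks whether there is a feasible scheme of cost at most a given bound.

To state the result, we describe the tractable games. The *$C$-history* of a node is the sequence of pairs (information set, action) of members of $C$ on the path to it. Two nodes *conflict* if the paths to them pass through a common information set and leave it by different actions.

A game has *$t$-recall* if, whenever $|C|\le t$, any two nodes in an information set of a member of $C$ have the same $C$-history or conflict. This adapts A-loss recall [KK95] to coalitions. By perfect recall, every game has $1$-recall.

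Say that *nature is public* if no two distinct nodes of an information set have a node of nature as their last common ancestor. This includes all games of perfect information and all games without nature. In such a game, distinct nodes of an information set conflict at their last common ancestor, so the game has $t$-recall for every $t$.

**Theorem 1.**

- *(a) $\mathsf{PaymentScheme}^\delta_t$ is P-complete on games with $t$-recall. In particular, it is P-complete on all games if $t=1$, and on games with public nature for every fixed $t$.*
- *(b) For $t\ge2$, $\mathsf{PaymentScheme}^\delta_t$ is $\mathsf{FP}^{\mathsf{NP}}$-complete and PPAD-hard, and its decision version is coNP-complete. Unless $\mathsf P=\mathsf{NP}$, the optimum cannot be approximated within any factor in polynomial time. The lower bounds hold for two players with identical utilities who each make one binary move, with two symbols and all costs equal to $1$.*
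- *(c) With leafwise security in place of Definition 1, the problem is P-complete on all games, for every $t$.*

Let $\mathsf{Verify}^\delta_t$ be the problem of deciding, given a frame and a rational matrix $\mathbf E$, whether $\mathbf E$ is $(\delta,t)$-secure.

**Theorem 2.** *For every family of frames, the restrictions of $\mathsf{PaymentScheme}^\delta_t$ and $\mathsf{Verify}^\delta_t$ to that family are equivalent under polynomial-time Turing reductions.*

We prove Theorem 2 first. Theorem 1 then follows from Propositions 1–4.

### 4.1 Upper Bound: Reduction to Verification

*Proof of Theorem 2.* With a single symbol, payments only shift the rows of $\mathbf U$. A feasible scheme then exists exactly when $\mathbf U$ is secure. This gives one reduction.

For the other, let $S\subseteq\mathbb R^{n\times m}$ be the set of secure matrices for the given frame. It is the polyhedron defined by the inequalities (1). Each of them has polynomially many bits, since the probability of a leaf is zero or a product of input probabilities along one path.

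We exhibit an interior point of $S$. Let $d(v)$ be the number of dishonest moves on the path from the root to $v$, and set
$$e^0_{i\ell}=-(\delta+1)\,d(\ell).$$
Consider one inequality (1), and let $p=\mathbb E[\chi_h(\ell)]$. If $p=0$, the deviation induces the same distribution on leaves as $s^*$, and the inequality holds identically. Suppose $p>0$. Leaves with $\chi_h(\ell)=0$ have $d(\ell)=d(h)$, and the other leaves below $h$ have $d(\ell)\ge d(h)+1$. So $\mathbf E^0$ satisfies the inequality with slack at least $p$. Hence $\mathbf E^0$ is interior.

By Fact 3(a), an oracle for $\mathsf{Verify}^\delta_t$ gives a separation oracle for $S$. The feasible schemes also form a polyhedron whose inequalities have polynomially many bits, and we separate over it as follows. Given $\mathbf\Lambda$, check self-containment and the forced zeros directly. Then submit $\mathbf U-\mathbf\Lambda\mathbf\Phi$ to the oracle for $S$. If it returns a matrix $\mathbf W$, then every feasible $\mathbf\Lambda'$ satisfies
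$$\langle-\mathbf W\mathbf\Phi^\top,\mathbf\Lambda\rangle>\langle-\mathbf W\mathbf\Phi^\top,\mathbf\Lambda'\rangle .$$
If $\mathbf W\mathbf\Phi^\top=\mathbf 0$, this shows that no scheme is feasible. Otherwise it is a separating hyperplane. Fact 3(b) completes the proof. ∎

**Proposition 1.** *$\mathsf{PaymentScheme}^\delta_t$ is solvable in polynomial time with an NP oracle, and its decision version is in coNP.*

*Proof.* A tuple $(h,C,i,s_C)$ violating (1) certifies insecurity. So $\mathsf{Verify}^\delta_t$ is in coNP, and the first claim follows from Theorem 2.

The decision version asks whether finitely many linear inequalities in $n|\Sigma|$ unknowns have a common solution. If they do not, then by Helly's theorem some $n|\Sigma|+1$ or fewer of them have none. These can be named in polynomial space, and their infeasibility can be checked by linear programming. ∎

### 4.2 Upper Bound: A Compact Linear Program

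**Proposition 2.** *On games with $t$-recall, $\mathsf{PaymentScheme}^\delta_t$ reduces in polynomial time to a linear program with $O(n^t|T|^2)$ security constraints. On all games, its leafwise version reduces to one with $O(n|T|^2)$ security constraints.*

*Proof.* Fix $h$, $C$ and $i\in C$. Let $T'$ be the subgame at $h$ after deleting the dishonest moves of players outside $C$, together with everything below them. For a leaf $\ell$ of $T'$, let $\rho_h(\ell)$ be the product of nature's probabilities between $h$ and $\ell$, and put
$$g(\ell)=\rho_h(\ell)\big(e_{i\ell}+\delta\chi_h(\ell)\big).$$
The left side of (1) is the sum of $g(\ell)$ over the leaves that $s_C$ can reach.

Let $\pi$ range over the $C$-histories of nodes of $T'$, and let $\pi_0$ be that of $h$. Write $g(\pi)$ for the sum of $g(\ell)$ over the leaves of $T'$ with history $\pi$. Write $\mathcal I(\pi)$ for the information sets of members of $C$ that contain a node of $T'$ with history $\pi$. Define
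$$V(\pi)=g(\pi)+\sum_{I\in\mathcal I(\pi)}\max_aV\big(\pi\cdot(I,a)\big).$$

A *plan* chooses an action for each pair $(\pi,I)$ with $I\in\mathcal I(\pi)$. It *reaches* a node of $T'$ if it agrees with all the coalition's moves between $h$ and that node. This depends only on the history of the node. Distinct pairs $(I,a)$ extend $\pi$ to disjoint sets of histories, so the choices that follow them can be made independently. By induction, $V(\pi_0)$ is the maximum over plans of the sum of $g$ over reached leaves.

Every $s_C$ defines a plan. For the converse, we claim that any two nodes $v,v'$ that a plan reaches in one information set of a member of $C$ have the same history. Take a counterexample with the smallest sum of depths. By $t$-recall, $v$ and $v'$ conflict at proper ancestors $w,w'$ in some information set $J$.

Neither $w$ nor $w'$ lies strictly above $h$, because the two paths agree down to $h$ and each meets $J$ only once. So both lie in $T'$. Players outside $C$ make only honest moves in $T'$, so $J$ belongs to a member of $C$. The plan reaches $w$ and $w'$ and acts differently at them, so their histories differ. This contradicts minimality and proves the claim.

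A plan therefore uses a single action on the reached nodes of each information set, and some $s_C$ reaches the same leaves. Hence (1) holds for all $s_C$ if and only if $V(\pi_0)\le e_i(h)$. This in turn is equivalent to the solvability of
$$V_\pi=g(\pi)+\sum_{I\in\mathcal I(\pi)}W_{\pi,I},\qquad W_{\pi,I}\ge V_{\pi\cdot(I,a)},\qquad V_{\pi_0}\le e_i(h)\tag{2}$$
in new variables $V_\pi,W_{\pi,I}$, with constraints for all $\pi,I,a$. Indeed, every solution has $V_\pi\ge V(\pi)$ by induction, and the true values satisfy the first two families of constraints.

System (2) has $O(|T|)$ constraints and is linear in $\mathbf\Lambda$ and the new variables. There are at most $n^t|T|$ triples $(h,C,i)$. Adding self-containment, the forced zeros and the objective gives the program.

For leafwise security, a leaf $\ell$ can be reached from $h$ by $C$ exactly when $C$ contains the set $\Delta$ of players who move dishonestly between $h$ and $\ell$. Here we use that no path meets an information set twice. So we impose $e_{i\ell}+\delta\le e_i(h)$ whenever $h$ is a subgame root, $\Delta\neq\emptyset$ and $|\Delta\cup\{i\}|\le t$. ∎

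A plan is a strategy for a coalition whose members share their observations and moves during play. Against such coalitions, (2) applies to every game. The hardness below thus depends on the members being unable to communicate.

### 4.3 Lower Bound: Reduction from Linear Inequalities

P-hardness is due to [Sch22]. Lemma 1 gives a short proof with a single player.

**Proposition 3.** *Deciding whether a feasible scheme exists is P-hard for games with one player and one decision node, under either notion of security.*

*Proof.* Take a system $\mathbf Ax\le b$ as in Fact 1. Give the player an honest action with utility $0$, and for each row $j$ an action with programmed utility $(\mathbf Ax-b)_j-\delta$. A scheme is secure exactly when its vector $x$ satisfies $\mathbf Ax\le b$. ∎

### 4.4 Lower Bound: Reduction from Circuit Maximization

We build a game in which the mechanism always detects cheating. Two colluding players can profit only by jointly encoding a computation of a circuit, and the fine that deters them reveals its maximum output.

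**Proposition 4.** *The lower bounds in Theorem 1(b) hold.*

*Proof.* Let $D$ be a circuit of NAND gates with wires $1,\dots,k$, one for each input and each gate. Let $o_0,\dots,o_{r-1}$ be its output wires and $M\ge0$ its maximum output. Put $\Theta=\{0,1,\dots,k,1',\dots,k'\}$ and $N=|\Theta|=2k+1$.

*Encoding the circuit.* Call $a\in\{0,1\}^\Theta$ *valid* if $a_0=1$, if $a_{j'}=1-a_j$ for all $j\ge1$, and if $a_1,\dots,a_k$ are the wire values of $D$ on some input. A valid vector has exactly $k$ zeros. Define
$$\mathrm{pen}(a)=\sum_{j=1}^k(a_j+a_{j'}-a_0)^2+\sum_{\text{gates } j=\mathrm{NAND}(p,q)}\big(a_pa_q-2(a_p+a_q)a_{j'}+3a_{j'}\big).$$
Each gate term is Rosenberg's penalty [Ros75]. It is a nonnegative integer that vanishes exactly when $a_{j'}=a_pa_q$. So $\mathrm{pen}(a)=0$ if $a$ is zero or valid, and $\mathrm{pen}(a)\ge1$ otherwise. Let
$$R(a)=\sum_{j=0}^{r-1}2^ja_{o_j}-2^r\,\mathrm{pen}(a).$$
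This is a quadratic polynomial without constant term. Since $a_u^2=a_u$, we can write $R(a)=\sum_{u,v\in\Theta}Q_{uv}a_ua_v$ with integers $Q_{uv}$. Put $L=1+\sum_{u,v}|Q_{uv}|$ and
$$F(a,b)=\sum_{u,v}Q_{uv}a_ub_v-L\cdot|\{u:a_u\ne b_u\}|.$$
There are three cases.

- If $a=b=0$, then $F(a,b)=0$.
- If $a=b$ is valid, then $F(a,b)$ is the corresponding output of $D$.
- Otherwise $F(a,b)<0$.

*The game.* Nature draws $u,v\in\Theta$ uniformly and independently. Player $P_1$ sees only $u$ and picks a bit $\alpha$. Player $P_2$ sees only $v$ and picks a bit $\beta$. The honest action is always $0$. Both players receive
$$Q_{uv}\,\alpha\beta-L\cdot\mathbf 1[u=v,\ \alpha\ne\beta]-\delta\max(\alpha,\beta).$$
The emitted symbol is $\top$ if $\alpha=\beta=0$, and $\bot$ otherwise. Apart from single leaves, the only subgame is the whole game.

*The optimum.* A pure joint strategy is a pair $a,b\in\{0,1\}^\Theta$. Let $\nu(a,b)$ count the pairs $(u,v)$ with $a_u=1$ or $b_v=1$, and let $x_i=\lambda_{i\bot}-\lambda_{i\top}$. After multiplication by $N^2$, condition (1) reads
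$$F(a,b)\le x_i\,\nu(a,b).$$
Since $t\ge2$, it is required for all $a,b$ and both $i$. If $a=b$ is valid, then $\nu(a,b)=N^2-k^2$. So security implies
$$x_i\ge \frac M{N^2-k^2}\qquad(i=1,2).\tag{3}$$
Conversely, (3) gives $x_i\ge0$, which takes care of all remaining pairs. Hence security is equivalent to (3).

With unit costs, the objective is $2(\lambda_{1\top}+\lambda_{2\top})+x_1+x_2$. The first term is nonnegative by self-containment. So the optimum is $2M/(N^2-k^2)$, attained by $\lambda_{i\top}=0$ and equality in (3).

*Consequences.* Every optimal scheme reveals $M$, which proves $\mathsf{FP}^{\mathsf{NP}}$-hardness by Fact 2. For an instance of a PPAD problem, let $D$ output the binary string $1w$ if its input $w$ encodes a solution, and $0$ otherwise. Then $M$ reveals a solution.

Finally, let $D$ have one output bit. The optimum is $0$ if $D$ is unsatisfiable and positive otherwise. This proves coNP-hardness and inapproximability. ∎

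If the two symbols are merged, then $x_i=0$, and a feasible scheme exists exactly when $M=0$. So even the existence of a feasible scheme is coNP-complete for $t\ge2$.

## 5 Security at Every Information Set

A game of imperfect information may have few subgames, and then Definition 1 says little about play after a deviation. Sequential equilibrium [KW82] addresses this.

A *belief system* $\mu$ assigns a distribution to each information set. It is *consistent* with $s^*$ if it is the limit of the conditional distributions induced by a sequence of completely mixed behavior profiles converging to $s^*$. Write $va$ for the child of $v$ under the action $a$.

**Definition 2.** The matrix $\mathbf E$ is *sequentially $\delta$-secure* if there is a consistent $\mu$ such that, for every information set $I$, with owner $P_i$, and every dishonest action $a$ at $I$,
$$\sum_{v\in I}\mu(v)\big(e_i(va)-e_i(v)\big)\le-\delta.\tag{4}$$

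For $\delta=0$, this says that $(s^*,\mu)$ is a sequential equilibrium, by the one-shot deviation principle [HJS96]. Under perfect information, backward induction shows that it is the same as $(\delta,1)$-security.

We need a finite description of consistency. The following one goes back to Kreps and Wilson [KW82], and we include a proof. Let $\mathcal A$ be the set of dishonest pairs (information set, action). For a node $v$, let $n_v\in\{0,1\}^{\mathcal A}$ indicate those on the path to $v$, and let $\rho(v)$ be the product of nature's probabilities on that path.

**Lemma 2.** *A belief system $\mu$ is consistent with $s^*$ if and only if there are $\eta,\kappa\in\mathbb R_{>0}^{\mathcal A}$ with the following property. On each information set, $\mu$ is supported on the nodes minimizing $n_v\cdot\eta$, and on those nodes it is proportional to $\rho(v)\prod_{a\in\mathcal A}\kappa_a^{n_{v,a}}$.*

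*Proof.* Given $\eta$ and $\kappa$, play each $a\in\mathcal A$ with probability $\kappa_a\varepsilon^{\eta_a}$ and let $\varepsilon\to0$. The conditional distributions converge to $\mu$.

Conversely, let $\sigma^j\to s^*$ witness consistency, and put $\xi^j_a=-\log\sigma^j(a)$. Then $\xi^j_a\to\infty$, and $v$ is reached with probability $(1+o(1))\rho(v)e^{-n_v\cdot\xi^j}$.

Let $\mathbf A$ have a row $n_v-n_w$ for each pair $v,w$ of nodes of positive belief in a common information set. The ratio of their probabilities tends to $\mu(v)/\mu(w)$, so $\mathbf A\xi^j$ converges. Therefore the orthogonal projection $\zeta^j$ of $\xi^j$ onto the row space of $\mathbf A$ converges to some $\zeta$.

The vector $\eta^j=\xi^j-\zeta^j$ lies in the kernel of $\mathbf A$, and its entries tend to infinity. If $v,w$ share an information set and $\mu(v)>0=\mu(w)$, then $(n_w-n_v)\cdot\xi^j\to\infty$, and so $(n_w-n_v)\cdot\eta^j\to\infty$. Thus $\eta=\eta^j$ is positive and has the required minimizers for large $j$. Since $\mathbf A\zeta=\lim\mathbf A\xi^j$, the choice $\kappa_a=e^{-\zeta_a}$ gives the required ratios. ∎

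**Theorem 3.** *Deciding whether there is a self-contained, sequentially $\delta$-secure scheme of cost at most a given bound is $\exists\mathbb R$-complete. Hardness holds with zero costs, for two players who each move at most once, and without nature.*

*Proof. Membership.* Quantify existentially over $\mathbf\Lambda,\mu,\eta,\kappa$, and over two numbers $\theta_I$ and $Z_I>0$ for each information set $I$. Require $\eta,\kappa>0$ and $\sum_{v\in I}\mu(v)=1$. For each $v\in I$, require
$$\Big(n_v\cdot\eta=\theta_I\ \wedge\ Z_I\,\mu(v)=\rho(v)\prod_a\kappa_a^{n_{v,a}}\Big)\ \vee\ \Big(n_v\cdot\eta>\theta_I\ \wedge\ \mu(v)=0\Big).$$
By Lemma 2 this expresses consistency. Adding (4) and the linear constraints on $\mathbf\Lambda$ gives a sentence of polynomial size.

*Hardness.* We use the fact that (4) multiplies beliefs by payments. Take a system as in Fact 4. We form groups of functions $f(b,x)$ that are affine in $x$ for each $b\in\{0,1\}$. One group consists of the bounds and the linear equations, written as inequalities $f\le0$ with integer coefficients and without $b$. Each equation $x_jx_k=1$ has a group of its own, consisting of the four functions
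$$\pm(2b-x_j),\qquad\pm(2b\,x_k-1).$$

Player $P_1$ either stops the game or picks a group $g$ and a bit $b$. Player $P_2$ sees $g$ but not $b$, and either passes or picks a function $f$ from the group. The honest actions are to stop and to pass. The utility of $P_1$ is $0$ after stopping and $-\delta$ otherwise. The utility of $P_2$ is programmed to be $f(b,x)-\delta$ after picking $f$, and $0$ otherwise.

Let $\mu_g$ be the belief that $b=1$ in group $g$. Every choice of the numbers $\mu_g\in[0,1]$ is consistent. To see this, let $P_1$ play $(g,1)$ and $(g,0)$ with probabilities $\varepsilon(\mu_g+\varepsilon)$ and $\varepsilon(1-\mu_g+\varepsilon)$.

For $P_2$, condition (4) says that every function in a group has nonpositive expectation. In the first group, this gives the bounds and the linear equations. In the group of $x_jx_k=1$, it gives
$$2\mu_g=x_j,\qquad2\mu_g\,x_k=1.$$
So the vector $x$ of any sequentially secure scheme solves the system.

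Conversely, given a solution $x$, take the scheme from Lemma 1(2). Set $\mu_g=x_j/2$ in the group of $x_jx_k=1$, and take any belief in the first group. Then (4) holds for $P_2$. It also holds for $P_1$, who pays nothing. ∎

On these game trees, checking a given rational scheme takes polynomial time, since each group gives linear inequalities in the single unknown $\mu_g$. So Theorem 2 has no analogue for sequential security unless $\mathsf P=\exists\mathbb R$.

Moreover, the system $x_1=1$, $x_1+x_2=x_3$, $x_2x_3=1$ forces $x_2=(\sqrt5-1)/2$. It gives a rational instance that has sequentially secure schemes, each of which contains an irrational payment.

## 6 Excluding Dishonest Equilibria

One motivation for the margin $\delta$ in [Sch22] is to remove competing equilibria. Under perfect information, any $\delta>0$ does so by backward induction. Under imperfect information it need not, as a coordination game with two strict equilibria shows. We therefore impose the requirement directly.

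**Definition 3.** The matrix $\mathbf E$ is *uniquely $\delta$-secure* if it is $(\delta,1)$-secure and every subgame perfect equilibrium in behavior strategies induces the same distribution on leaves as $s^*$.

We first put the sentences of Fact 5 into a convenient form.

**Lemma 3.** *Given $\varphi$ as in Fact 5, one can compute in polynomial time an integer $H$ and a system $\mathcal S(x)$ of inequalities $g_r(x,z)\le0$ in unknowns $z\in\mathbb R^N$, such that:*

1. *each $g_r$ has integer coefficients and is the sum of an affine function of $x$ and a polynomial of degree at most two in $z$;*
2. *for $x\in[-1,1]^d$, the system is solvable if and only if $\varphi(x,y)$ fails for some $y\in[-1,1]^{d'}$, and all its solutions lie in $[-H,H]^N$.*

*Proof.* Replace each atom $\tau>0$ by $\tau$, each $\wedge$ by $\min$, and each $\vee$ by $\max$. This gives an expression $f$ such that $\varphi$ is equivalent to $f>0$. If $f$ has $p$ occurrences of variables and constants, then by induction every subexpression has absolute value at most $H=2^p$ on the cube.

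Introduce an unknown for each $x_k$, each $y_k$, and each other subexpression. Require the first kind to equal $x_k$, and the second kind to lie in $[-1,1]$. Constants, sums, differences and products give equations of degree at most two. The relation $z_j=\max(z_a,z_b)$ is expressed by
$$z_j\ge z_a,\qquad z_j\ge z_b,\qquad(z_j-z_a)(z_j-z_b)=0,$$
and $\min$ is symmetric. Finally, require the unknown for $f$ to be nonpositive, and write each equation as two inequalities. ∎

**Theorem 4.** *Deciding whether there is a self-contained, uniquely $\delta$-secure scheme of cost at most a given bound is $\exists\forall\mathbb R$-complete. Hardness holds with zero costs, for three players who move once and simultaneously, and without nature.*

*Proof. Membership.* Quantify existentially over $\mathbf\Lambda$ and the variables of (2). This expresses $(\delta,1)$-security, and the other constraints on $\mathbf\Lambda$ are linear.

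The statement that a behavior profile $\sigma$ is subgame perfect also has an existential formula of polynomial size. For each subgame root $h$ and each $i$, use (2) with $C=\{i\}$ and $\delta=0$. Treat the other players as nature moving according to $\sigma$, and replace $e_i(h)$ by the expected utility from $h$ under $\sigma$. The derivation of (2) remains valid when some probabilities are zero.

We require, for all $\sigma$, that this formula imply that each leaf has the same probability under $\sigma$ as under $s^*$. The existential variables of the premise become universal, so the whole sentence has the form $\exists\forall$.

*Hardness.* Take a sentence as in Fact 5 and the system from Lemma 3. In our game the designer chooses $x$, and a dishonest equilibrium corresponds to a solution of $\mathcal S(x)$.

There are two *provers* and an *auditor*. Each has an honest action, *quit*, which gives that player utility $0$ whatever the others do. Put $L=\delta+1$.

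A prover who does not quit *participates* by picking a pair $(j,\pm)$ with $1\le j\le N$. The first prover's choice defines a vector $Z\in\mathbb R^N$ with entry $\pm NH$ in position $j$ and zeros elsewhere. The second prover's choice defines $Z'$ in the same way. Every $z\in[-H,H]^N$ is the mean of $Z$ under some mixed strategy, namely the one that plays $(j,\pm)$ with probability $(1\pm z_j/H)/(2N)$.

The *tests* are the functions $\pm(Z_j-Z'_j)$ and the functions $\hat g_r(x,Z,Z')$. Here $\hat g_r$ arises from $g_r$ by replacing each linear monomial $z_j$ by $Z_j$, and each quadratic monomial $z_jz_k$ by $Z_jZ'_k$. The provers randomize independently. Hence, if both participate with probability one,
$$\text{all tests have mean}\le0\iff\mathbb E Z=\mathbb E Z'\text{ and this vector solves }\mathcal S(x).\tag{5}$$

The auditor's other actions and their programmed utilities are as follows.

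| Action | Both provers participate | Some prover quits |
|---|---|---|
| accept | $0$ | $-L$ |
| run a test | value of the test | $-L$ |
| range check $(k,\pm)$, for $1\le k\le d$ | $\pm x_k-1-\delta$ | $\pm x_k-1-\delta$ |

A participating prover receives $0$ if the other prover participates and the auditor accepts, and $-L$ otherwise. The three players move simultaneously, so subgame perfect equilibria are just Nash equilibria.

Suppose the sentence is false, and let $\mathbf\Lambda$ be any $(\delta,1)$-secure scheme. The range checks force $x\in[-1,1]^d$, so $\mathcal S(x)$ has a solution $z\in[-H,H]^N$. Let both provers participate with mean $z$, and let the auditor accept.

By (5), no action gives the auditor more than $0$. Each prover receives $0$ before payments from every action. By Lemma 1(3), all leaves at which the auditor accepts emit the same distribution, so the provers remain indifferent after payments. This is an equilibrium with a dishonest outcome, and $\mathbf\Lambda$ is not uniquely secure.

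Now suppose the sentence is true. With $f$ as in the proof of Lemma 3, the minimum of $f(x,y)$ over $y\in[-1,1]^{d'}$ is continuous in $x$. So there is a witness $x\in(-1,1)^d$. Take the corresponding scheme from Lemma 1(2). Every unilateral deviation from quitting gives utility less than $-\delta$, so the scheme is $(\delta,1)$-secure.

Consider any equilibrium, and suppose some prover participates with positive probability. Participation must then be worth at least $0$. So, with probability one, the other prover participates and the auditor accepts. The same argument applied to the other prover shows that both participate with probability one.

Since accepting is a best response, all tests have nonpositive mean. By (5), $\mathcal S(x)$ is solvable, which contradicts the choice of $x$. Hence both provers quit, and quitting is then the auditor's only best response. The scheme is uniquely secure. ∎

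## 7 Conclusion and Future Work

For games of perfect recall, imperfect information alone does not make optimal payments hard to find. The problem stays P-complete against single deviators, and against coalitions of fixed size when nature is public. It becomes $\mathsf{FP}^{\mathsf{NP}}$-complete once two privately informed players can collude and deviations are judged in expectation. Requiring rationality at every information set makes the decision problem $\exists\mathbb R$-complete, and requiring a unique equilibrium outcome makes it $\exists\forall\mathbb R$-complete.

Our proof of Theorem 4 uses three players, and we leave the two-player case open. Our reductions also rely on exact incentive constraints. It would be useful to know how the classification changes when utilities and payments are bounded and a small additive violation is tolerated.

## References

- [AAM22] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM* 69, 2022.
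- [ADGH06] I. Abraham, D. Dolev, R. Gonen, J. Halpern. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. *PODC*, 2006.
- [BH19] M. L. T. Berthelsen, K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. *SAGT*, 2019. arXiv:2001.05196.
- [CH01] F. Chu, J. Halpern. On the NP-completeness of finding an optimal strategy in games with common payoffs. *Int. J. Game Theory* 30, 2001.
- [CZC+26] L. Carminati, B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti, T. Sandholm. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.
- [GH83] S. Grossman, O. Hart. An analysis of the principal-agent problem. *Econometrica* 51, 1983.
- [GHR95] R. Greenlaw, H. J. Hoover, W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.
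- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [GNPW19] J. Gutierrez, M. Najib, G. Perelli, M. Wooldridge. Equilibrium design for concurrent games. *CONCUR*, 2019. arXiv:2106.10192.
- [Han19] K. A. Hansen. The real computational complexity of minmax value and equilibrium refinements in multi-player games. *Theory Comput. Syst.* 63, 2019.
- [HJS96] E. Hendon, H. J. Jacobsen, B. Sloth. The one-shot-deviation principle for sequential rationality. *Games Econ. Behav.* 12, 1996.
- [KK95] M. Kaneko, J. J. Kline. Behavior strategies, mixed strategies and perfect recall. *Int. J. Game Theory* 24, 1995.
- [KM92] D. Koller, N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.* 4, 1992.
- [Kre88] M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 1988.
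- [KW82] D. Kreps, R. Wilson. Sequential equilibria. *Econometrica* 50, 1982.
- [MPS07] E. Malizia, L. Palopoli, F. Scarcello. Infeasibility certificates and the complexity of the core in coalitional games. *IJCAI*, 2007.
- [MT04] D. Monderer, M. Tennenholtz. k-Implementation. *J. Artif. Intell. Res.* 21, 2004.
- [MWC+25] J. McMahan, Y. Wu, Y. Chen, X. Zhu, Q. Xie. Optimally installing strict equilibria. Preprint, 2025.
- [Ros75] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17, 1975.
- [Sch22] N. I. Schwartzbach. Payment schemes from limited information with applications in distributed computing. *EC*, 2022. arXiv:2107.08748.
- [SŠ24] M. Schaefer, D. Štefankovič. Beyond the existential theory of the reals. *Theory Comput. Syst.* 68, 2024. arXiv:2210.00571.
- [vS96] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.* 14, 1996.
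- [WMC+24] Y. Wu, J. McMahan, Y. Chen, Y. Chen, X. Zhu, Q. Xie. Minimally modifying a Markov game to achieve any Nash equilibrium and value. *ICML*, 2024. arXiv:2311.00582.
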